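# A Slepian–Wolf Theorem for Transfer Learning with Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how accurately each individual group can be learned in nonparametric regression with many related groups. Let $n(S)$ be the sample size of a set $S$ of groups. Let $K(S\mid U)$ be the description length of a stable ReLU network that computes the regression functions in $S$ from those in $U$. We construct one multi-stage estimator, given no information about which groups are related or how, whose squared error on every group $t$ is at most
$$
n^{o(1)}\,\min_{T\ni t}\ \max_{\emptyset\ne S\subseteq T}\ \frac{K(S\mid T\setminus S)+|S|}{n(S)} .
$$
The number of groups may be as large as $n$, and their sizes are arbitrary. Two converses are proved. For general models, the bound cannot be improved in terms of conditional entropies. For additive ReLU offsets under overlap, it is the minimax rate, up to $n^{o(1)}$, for every metric of pairwise offset sizes above a polylogarithmic floor, every vector of group sizes and every target. Consequences include protection against negative transfer and sharp rates for a shared function with a growing number of groups, for gradually varying groups and for crossed factors.

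## 1. Introduction

Transfer learning uses data from related populations to improve estimation in a population of interest. Most of its nonparametric theory concerns one source and one target, or several groups arranged around one shared function. Real collections are less orderly. Groups drift over time, are indexed by several factors, differ greatly in size, and may have nothing in common.

Suppose we observe $n$ independent copies $(x_i,y_i,z_i)$ of $(X,Y,Z)$, with $X\in[0,1]^d$, group label $Z\in V=\{1,\dots,L\}$, and
$$
y_i=g_{z_i}(x_i)+\zeta_i,\qquad \mathbb E(\zeta_i\mid x_i,z_i)=0. \tag{1}
$$
Ren et al. (2026) consider $g_v=f_0+f_v$. They fit a deep ReLU network to the pooled data and then fit one offset per group. Their upper bounds assume that the pooled mean and the offsets from it are compositional. They leave open optimality, negative transfer, non-additive couplings and gradually varying tasks. These are parts of one question: *given any relations among the groups and any sample sizes, how well can a particular group be learned?*

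For a single function, accuracy $\varepsilon$ is attainable when the metric entropy is at most $n\varepsilon^2$ (Yang and Barron, 1999). Applied to $(g_1,\dots,g_L)$, this controls only the average error, which says little about a small group. We show that the analogue for an individual group is a system of inequalities. Group $t$ can be learned to accuracy about $\varepsilon$ if it belongs to a set $T$ such that
$$
K(S\mid T\setminus S)+|S|\le \varepsilon^2\,n(S)\qquad\text{for all nonempty } S\subseteq T. \tag{2}
$$
In words, each part of $T$ must have enough data to pay for what the rest of $T$ does not explain.

The paper makes three contributions.

**General Upper Bound.** Theorem 3.2 proves that (2) suffices, with no model for the relations among groups. One estimator achieves this for all $T$ at once, and groups outside $T$ may be arbitrary. Theorem 3.5 gives a converse in terms of conditional entropies.

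**Minimax Rates for Deep ReLU Offsets.** Suppose $g_u-g_v$ is a network of size at most $\rho(u,v)$, for a metric $\rho$. Theorem 3.7 determines the minimax risk of every group, up to $n^{o(1)}$, through the growth of sample size in $\rho$-balls. The estimator attains it without knowing $\rho$. The formula implies that, in the worst case, a group gains nothing from groups that are harder to learn than itself.

**Explicit Rates.** Section 4 evaluates the bound for the model of Ren et al., for gradual variation along a graph, and for a crossed design in which no two groups are close.

### 1.1. Related Literature

**Transfer Learning.** Du et al. (2017) study nonlinear source-to-target transformations, and Cai and Pu (2024) obtain minimax rates for smooth regression. Chai et al. (2026) obtain minimax rates for deep compositional fine-tuning with one source and one target. For many tasks, Baxter (2000) bounds the average risk. Guarantees for one task typically use further structure, such as a group of transformations (Ben-David and Schuller, 2003) or task diversity (Tripuraneni et al., 2020).

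The closest work on graphs of tasks is Richards et al. (2021), which gives sufficient sample sizes for sparse linear models with sparse differences along a tree. Campagne et al. (2026) analyze transfer along spanning trees of nearby parameters. Hanneke and Kpotufe (2022) and Chakraborty and Maity (2026) prove limits on adaptation to unknown relatedness. To our knowledge, neither the sufficiency of (2) in nonparametric regression nor the rate in Theorem 3.7 has been published.

**Distributed Compression.** The inequalities (2) have the form of the rate region of Slepian and Wolf (1973), whose algorithmic version is due to Zimand (2017). Optimizing over the set to be decoded appears in Bandemer et al. (2015), and related min–max formulas appear in polymatroid theory (Fujishige, 1980). Mahmud and Ray (2007) proposed conditional description length as a measure of task relatedness. Regression adds two difficulties: the side information is only estimated, and the number of groups grows with $n$.

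**Aggregation.** Each stage of our estimator uses the specialist algorithm of Freund et al. (1997). Tosh and Hsu (2022) used specialists for multi-group learning, and Sun et al. (2026) study fast rates in that setting. The one-stage inequality we need is of this known kind. The new step is an iteration that turns it into a guarantee for every group.

### 1.2. Notation

Write $\pi_v=\mathbb P(Z=v)>0$, $n_v=n\pi_v$ and $n(S)=\sum_{v\in S}n_v$. Let $P_v$ be the law of $X$ given $Z=v$. The norms of $L_2(P_v)$ and $L_2(P_X)$ are $\|\cdot\|_v$ and $\|\cdot\|$. Let $\mathbb F$ be the set of $L$-tuples of measurable functions into $[-1,1]$, and put
$$
d_S(f,g)=\max_{v\in S}\|f_v-g_v\|_v,\qquad d_\emptyset=0 .
$$

Throughout, $g\in\mathbb F$, $L,d\le n$, and $\mathbb E(e^{|\zeta|/\sigma}\mid X,Z)\le2$ for a fixed $\sigma$. The sample size $n$ is large enough in terms of the fixed constants, and $C$ depends only on those constants. Set
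$$
\lambda=\log^6 n,\qquad \omega_n=\exp\big(C\sqrt{\log n\,\log\log n}\big)=n^{o(1)} .
$$
We write $a\approx b$ if $b/\omega_n\le a\le\omega_n b$. Our lower bounds hold for any fixed admissible noise distribution independent of $(X,Z)$, including Gaussian noise and no noise.

### 1.3. Outline

Section 2 defines the estimator. Section 3 states the general results and the minimax theorem for ReLU offsets. Section 4 gives examples, and Section 5 concludes. All proofs are in Appendix A.

## 2. Methodology

A *decoder* is a measurable map $D:\mathbb F\to\mathbb F$. It takes the current estimates of all groups and proposes new ones. Adding an offset to another group's estimate is one example. A *dictionary* is a countable set of decoders with lengths $\ell(D)$ satisfying $\sum_De^{-\ell(D)}\le1$. It always contains the identity, with length $1$.

**One Stage.** The input is $f\in\mathbb F$ and $N$ fresh observations. Put $c_n=\log^2n$ and $\eta=1/(8c_n^2)$, and let $\bar y_i$ be $y_i$ clipped to $[-c_n,c_n]$. Each pair $(D,A)$ with $\emptyset\ne A\subseteq V$ is an expert that predicts $Df$ on the groups in $A$ and abstains elsewhere. Its initial weight is
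$$
w_1(D,A)=e^{-\ell(D)}(2L)^{-|A|}.
$$
For $i=1,\dots,N$, define
$$
p_{i,v}=\frac{\sum_{D,\,A\ni v}w_i(D,A)\,(Df)_v}{\sum_{D,\,A\ni v}w_i(D,A)} .
$$
Weights with $z_i\notin A$ stay unchanged. The others become
$$
w_{i+1}(D,A)=w_i(D,A)\exp\Big\{\eta\big(\bar y_i-p_{i,z_i}(x_i)\big)^2-\eta\big(\bar y_i-(Df)_{z_i}(x_i)\big)^2\Big\}.
$$
The output is $f^+=N^{-1}\sum_ip_i$.

**The Estimator.** Let $J=\lceil\sqrt{\log n}\rceil$ and form $J$ disjoint folds of size $N=\lfloor n/J\rfloor$. Start from $f^{(0)}=0$, compute $f^{(j)}=(f^{(j-1)})^+$ on fold $j$, and return $\hat g=f^{(J)}$.

### 2.1. Deep ReLU Networks as Decoders

A network is an acyclic graph. Each hidden unit applies ReLU to an affine function of the inputs and earlier units, and each output is a linear combination of hidden units. All parameters lie in $[-2,2]$.

For $h:[0,1]^d\to\mathbb R$, let $\operatorname{size}(h)$ be the least number of edges and hidden units in a network of depth at most $\lambda$ computing $h$. Size is subadditive, and it does not increase when $h$ is multiplied by a number in $[-1,1]$.

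The *network dictionary* consists of all networks, of any depth, with dyadic parameters, $d+L$ inputs and outputs labelled by distinct groups. Here $(Df)_v(x)$ is output $v$ evaluated at $(x,f_1(x),\dots,f_L(x))$ and clipped to $[-1,1]$. Groups with no output are left unchanged. Listing the graph and parameters gives valid lengths with
$$
\ell(D)\le Cs\{b+\log(s+n)\} \tag{3}
$$
when $D$ has $s$ edges, units and outputs, and $b$-bit parameters.

## 3. Theory

### 3.1. General Result

**Definition 3.1.** For $\varepsilon>0$, $\Lambda\ge1$ and disjoint $S,U\subseteq V$, let
$$
K_{\varepsilon,\Lambda}(S\mid U)=\sup_{f\in\mathbb F}\ \min\Big\{\ell(D):\ d_S(Df,g)\le\Lambda\max\{\varepsilon,d_U(f,g)\}\Big\},
$$
with $\min\emptyset=\infty$. A set $T\subseteq V$ is *$(\varepsilon,\Lambda)$-self-sufficient* if
$$
K_{\varepsilon,\Lambda}(S\mid T\setminus S)+|S|\le\varepsilon^2n(S)\quad\text{for all nonempty }S\subseteq T .
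$$

Thus $K$ measures the information needed to reconstruct $g_S$ from an approximation of $g_U$, while magnifying the error by at most $\Lambda$.

**Theorem 3.2.** *Fix any dictionary. With probability at least $1-1/n$, simultaneously for all $\varepsilon$, $\Lambda$ and all $(\varepsilon,\Lambda)$-self-sufficient sets $T$,*
$$
\max_{t\in T}\|\hat g_t-g_t\|_t^2\le 2\lambda\,n^{1/J}(13\Lambda^2)^J\,\varepsilon^2 .
$$
*In particular, for fixed $\Lambda$, the expectation of the left side is at most $e^{C\sqrt{\log n}}\varepsilon^2$.*

**Remark 3.3.** The theorem assumes no overlap and no particular form of coupling. Its condition does not involve the functions outside $T$. Taking $T=\{t\}$ gives the single-group bound, so negative transfer costs at most $n^{o(1)}$ relative to that bound. The term $|S|$ forces $\varepsilon^2\ge1/n_v$ for each $v\in T$. Below this floor, adaptation can be impossible (Chakraborty and Maity, 2026).

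The result also has an entropy form. For a class $\mathcal C\subseteq\mathbb F$ and fixed $\Lambda\ge2$, define
$$
H_\varepsilon(S\mid U)=\sup_{\delta\ge\varepsilon}\ \sup_{f\in\mathbb F}\ \log\mathcal N\big(\Lambda\delta,\ \{g\in\mathcal C:d_U(f,g)\le\delta\},\ d_S\big),
$$
where $\mathcal N$ is the covering number by closed balls with centers in $\mathbb F$.

**Corollary 3.4.** *Suppose $\mathcal C$ and the norms $\|\cdot\|_v$ are known. If $H_\varepsilon(S\mid T\setminus S)+|S|\le\varepsilon^2n(S)$ for all nonempty $S\subseteq T$, then for a suitable dictionary,*
$$
\sup_{g\in\mathcal C}\mathbb E\,d_T(\hat g,g)^2\le e^{C\sqrt{\log n}}\varepsilon^2 .
$$

For the converse, take a finite group $G$ with subgroups $G_1,\dots,G_L$. Put $G_U=\bigcap_{u\in U}G_u$, with $G_\emptyset=G$, and
$$
H(S\mid U)=\log\big(|G_U|/|G_{S\cup U}|\big). \tag{4}
$$
These are the conditional Shannon entropies of the cosets $\theta G_v$ of a uniform $\theta\in G$. This family is broad: every entropy profile of $L$ finitely valued random variables is a limit of rescaled profiles of this form (Chan and Yeung, 2002).

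**Theorem 3.5.** *Let $H$ have the form (4), with $H(\{v\}\mid V\setminus\{v\})\ge4\log n$ for all $v$. For any group proportions and any $t$, put*
$$
R_t(H)=1\wedge\min_{T\ni t}\ \max_{\emptyset\ne S\subseteq T}\frac{H(S\mid T\setminus S)}{n(S)} .
$$
*There are a covariate law common to all groups and a finite class $\mathcal C$, with $H_\varepsilon\le H$ for all $\varepsilon$ and equality for small $\varepsilon$, such that*
$$
\frac{R_t(H)}{16}\le\inf_{\check g}\sup_{g\in\mathcal C}\mathbb E\|\check g-g_t\|_t^2\le\omega_nR_t(H).
$$

Theorem 3.5 chooses the class to fit the profile. We next show that the bound is also exact for a class given in advance, namely additive ReLU offsets.

### 3.2. Minimax Theory for Deep ReLU Offsets

We use the overlap condition of Ren et al. (2026) in the following form.

**Assumption 3.6.** For a fixed $\Gamma>1$, $\ \Gamma^{-1}\pi_v\le\mathbb P(Z=v\mid X)\le\Gamma\pi_v$ almost surely, for every $v$.

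Add an index $0$ with $g_0=0$. Let $\rho$ be any metric on $V\cup\{0\}$ whose nonzero values are at least $\lambda$. For given proportions, let $\Theta(\rho)$ consist of all covariate laws satisfying Assumption 3.6 and all $g\in\mathbb F$ with
$$
\operatorname{size}(g_u-g_v)\le\rho(u,v),\qquad u,v\in V\cup\{0\}.
$$
The triangle inequality is no restriction, because size is subadditive. With $B(v,r)=\{u\in V:\rho(u,v)<r\}$, define
$$
\Phi(T)=\max_{v\in T}\ \sup_{0<r\le\rho(v,0)}\frac{r}{n(T\cap B(v,r))},\qquad R_t(\rho)=1\wedge\min_{T\ni t}\Phi(T). \tag{5}
$$

**Theorem 3.7.** *For every such $\rho$, all group proportions and every $t\in V$,*
$$
\inf_{\check g}\ \sup_{\Theta(\rho)}\ \mathbb E\|\check g-g_t\|_t^2\ \approx\ R_t(\rho).
$$
*The lower bound allows $\check g$ to know $\rho$ and the proportions. The upper bound is attained, for all $\rho$ and $t$ simultaneously, by $\hat g$ with the network dictionary.*

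**Remark 3.8.** We have $\Phi(T\cup T')\le\max\{\Phi(T),\Phi(T')\}$. Hence, when $R_t<1$, the set $\{v:R_v\le R_t\}$ attains the minimum in (5). Groups with $R_v>R_t$ therefore do not improve the minimax exponent of $t$, even if they hold almost all the data and have small offsets from $g_t$.

**Remark 3.9.** If all groups have the same covariate law, the proof still gives the lower bound
$$
\omega_n^{-1}\Big(1\wedge\sup_{0<r\le\rho(t,0)}\frac r{n(B(t,r))}\Big).
$$
Since $\max_tR_t=1\wedge\Phi(V)$, the rate of the worst group is the same with and without covariate shift. For other groups, our matching lower bound uses $\Gamma>1$.

## 4. Examples

In this section $\hat g$ uses the network dictionary, Assumption 3.6 holds, and $\lambda\le W\le W_0$.

### 4.1. One Shared Function and a Growing Number of Groups

Take $\rho(u,v)=W$ for distinct groups and $\rho(v,0)=W_0$. Let $N_{\ge m}=\sum_vn_v\mathbf 1\{n_v\ge m\}$. Then $\Phi(T)=\max\{W/\min_{v\in T}n_v,\ W_0/n(T)\}$, so
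$$
R_t=1\wedge\min_{0<m\le n_t}\max\Big\{\frac Wm,\ \frac{W_0}{N_{\ge m}}\Big\}. \tag{6}
$$

For the nonparametric version, let $\mathcal B_\alpha$ contain the functions $f$ such that, for every $\varepsilon\in[1/n,1]$, some $h$ has $\operatorname{size}(h)\le\lambda\varepsilon^{-\alpha}$ and $\|f-h\|\le\varepsilon$.

A $p$-smooth function of $k$ variables can be approximated uniformly within $\varepsilon$ by a network with bounded parameters, depth $O(\log(2/\varepsilon))$ and size $O(\varepsilon^{-k/p}\log(2/\varepsilon))$ (Schmidt-Hieber, 2020, Theorem 5). By composition, $\mathcal B_\alpha$ contains the hierarchical models used by Ren et al., with $\alpha$ the largest ratio $k/p$ among the components.

**Corollary 4.1.** *Fix $0<\alpha_1\le\alpha_0$. In the model $g_v=f_0+f_v$, with $f_0\in\mathcal B_{\alpha_0}$ and all $f_v\in\mathcal B_{\alpha_1}$, the minimax risk of group $t$ is $\approx\psi_t$, where*
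$$
\psi_t=1\wedge\min_{0<m\le n_t}\max\Big\{m^{-2/(2+\alpha_1)},\ N_{\ge m}^{-2/(2+\alpha_0)}\Big\}.
$$
*The estimator $\hat g$ attains it without knowing $\alpha_0$ or $\alpha_1$.*

Suppose groups at least as large as the target hold a constant fraction of the data. Then $\psi_t$ has the two-term form $n^{-2/(2+\alpha_0)}+n_t^{-2/(2+\alpha_1)}$ obtained by Ren et al., capped at one. At the other extreme, if all other groups have bounded size, then $\psi_t\asymp1\wedge n_t^{-2/(2+\alpha_0)}$ and transfer brings no gain. This does not contradict their theorem, which assumes regularity of the propensity-weighted pooled mean. It shows that regularity of $f_0$ and the $f_v$ cannot replace that assumption.

### 4.2. Gradual Variation

**Corollary 4.2.** *Let the groups be the vertices of any connected graph, with $n_v=m$ for all $v$. Suppose $\operatorname{size}(g_v)\le W_0$ at every vertex and $\operatorname{size}(g_u-g_v)\le W$ on every edge. Then every group has minimax risk*
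$$
\approx\ 1\wedge\Big(\frac Wm+\frac{W_0}n\Big),
$$
*and $\hat g$ attains it without knowing the graph.*

On a long path, distant groups may share nothing. Each group is nevertheless learned as well as if all groups shared one function.

### 4.3. Crossed Factors

Ren et al. also experiment with groups indexed jointly by ethnicity and gender. When both factors have complex effects, every pairwise offset can be large, and transfer must combine several groups.

**Corollary 4.3.** *Let $V=\{1,\dots,k\}^2$ and $n_v=m$. Suppose $g_{ab}=f_a+f'_b+f_{ab}$, where the main effects have size at most $W_0$ and the interactions have size at most $W$. Then*
$$
\mathbb E\max_{a,b}\|\hat g_{ab}-g_{ab}\|_{ab}^2\le\omega_n\Big(\frac Wm+\frac{W_0}{km}\Big).
$$

The two terms are the rates for one interaction and one main effect when everything else is known. The estimator is not told that the groups form a table.

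## 5. Conclusion

The inequalities (2) extend the entropy condition of nonparametric estimation to individual groups in a related collection. They can be attained without knowing the relations, and they give the minimax exponent for deep ReLU offsets on an arbitrary metric.

The results have limits. The estimator aggregates over all networks and is not computationally efficient. We do not know whether $\omega_n$ can be made polylogarithmic. The lower bounds use discrete covariate laws, and Corollary 4.1 is sharp for the approximation classes $\mathcal B_\alpha$. Smaller classes, including hierarchical composition models themselves, may allow faster rates when most of the data lie in very small groups.

## References

Bandemer, B., El Gamal, A., and Kim, Y.-H. (2015). Optimal achievable rates for interference networks with random codes. *IEEE Trans. Inform. Theory*, 61.

Bartal, Y. (1996). Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*.

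Baxter, J. (2000). A model of inductive bias learning. *J. Artif. Intell. Res.*, 12.

Ben-David, S. and Schuller, R. (2003). Exploiting task relatedness for multiple task learning. *COLT*.

Cai, T. T. and Pu, H. (2024). Transfer learning for nonparametric regression: Non-asymptotic minimax analysis and adaptive procedure. arXiv:2401.12272.

Campagne, E., Amara-Ouali, Y., Goude, Y., Mougeot, M., and Kalogeratos, A. (2026). Cascaded transfer: Learning many tasks under budget constraints. arXiv:2601.21513.

Chai, J., Fan, J., Gao, C., and Yin, Q. (2026). SMART fine-tuning factor augmented neural Lasso. arXiv:2604.12288.

Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

Chan, T. H. and Yeung, R. W. (2002). On a relation between information inequalities and group theory. *IEEE Trans. Inform. Theory*, 48.

Du, S. S., Koushik, J., Singh, A., and Póczos, B. (2017). Hypothesis transfer learning via transformation functions. *NeurIPS*.

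Freund, Y., Schapire, R. E., Singer, Y., and Warmuth, M. K. (1997). Using and combining predictors that specialize. *STOC*.

Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.*, 5.

Hanneke, S. and Kpotufe, S. (2022). A no-free-lunch theorem for multitask learning. *Ann. Statist.*, 50.

Imase, M. and Waxman, B. M. (1991). Dynamic Steiner tree problem. *SIAM J. Discrete Math.*, 4.

Impagliazzo, R., Levin, L. A., and Luby, M. (1989). Pseudo-random generation from one-way functions. *STOC*.

Mahmud, M. M. H. and Ray, S. (2007). Transfer learning using Kolmogorov complexity: Basic theory and empirical evaluations. *NeurIPS*.

Ren, J., Madrid Padilla, C. M., Chen, Y., and Madrid Padilla, O. H. (2026). Transfer learning in nonparametric regression with deep ReLU networks. *ICML*. arXiv:2608.20255.

Richards, D., Negahban, S. N., and Rebeschini, P. (2021). Distributed machine learning with sparse heterogeneous data. *NeurIPS*.

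Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*, 16.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.*, 48.

Slepian, D. and Wolf, J. K. (1973). Noiseless coding of correlated information sources. *IEEE Trans. Inform. Theory*, 19.

Sun, H., Chzhen, E., Ganassali, L., and Stoltz, G. (2026). A general condition for fast rates in multi-group learning. arXiv:2610.26198.

Tosh, C. and Hsu, D. (2022). Simple and near-optimal algorithms for hidden stratification and multi-group learning. *ICML*.

Tripuraneni, N., Jordan, M. I., and Jin, C. (2020). On the theory of transfer learning: The importance of task diversity. *NeurIPS*.

Wegman, M. N. and Carter, J. L. (1981). New hash functions and their use in authentication and set equality. *J. Comput. Syst. Sci.*, 22.

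Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 27.

Zimand, M. (2017). Kolmogorov complexity version of Slepian–Wolf coding. *STOC*.

## A. Proofs

### A.1. Auxiliary Lemmas

**Lemma A.1.** *Fix the input $f$ of one stage. With probability at least $1-n^{-2}$, for all $D$ and all nonempty $A$,*
$$
\sum_{v\in A}n_v\|f_v^+-g_v\|_v^2\le12\sum_{v\in A}n_v\|(Df)_v-g_v\|_v^2+\lambda\{\ell(D)+|A|\}. \tag{7}
$$

*Proof.* Put $\bar g_v(x)=\mathbb E(\bar Y\mid X=x,Z=v)$. The exponential moment condition gives $|\bar g_v-g_v|\le1/n$. Fix $(D,A)$. For $h\in\mathbb F$, define
$$
E_i(h)=\mathbf 1\{z_i\in A\}\big[(\bar y_i-h_{z_i}(x_i))^2-(\bar y_i-\bar g_{z_i}(x_i))^2\big],\qquad Q(h)=\sum_{v\in A}\pi_v\|h_v-\bar g_v\|_v^2 .
$$

The initial weights sum to at most $(1+1/(2L))^L-1<1$. The map $a\mapsto e^{-\eta(y-a)^2}$ is concave where $|y-a|\le2c_n$, so by Jensen's inequality the total weight never increases. Thus $w_{N+1}(D,A)\le1$, which says that
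$$
\sum_iE_i(p_i)\le\sum_iE_i(Df)+\eta^{-1}\log\frac1{w_1(D,A)}. \tag{8}
$$

Suppose $h$ depends only on observations before $i$, and condition on them. Then $\mathbb EE_i(h)=Q(h)$, $|E_i(h)|\le4c_n^2$ and $\mathbb EE_i(h)^2\le16c_n^2Q(h)$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$
\mathbb Ee^{-\eta E_i(h)/4}\le e^{-\eta Q(h)/8},\qquad \mathbb Ee^{\eta E_i(h)/4}\le e^{3\eta Q(h)/8}.
$$
Iterate these bounds and apply Markov's inequality. With probability at least $1-2e^{-u}$,
$$
\tfrac12\sum_iQ(p_i)\le\sum_iE_i(p_i)+\frac{4u}\eta,\qquad \sum_iE_i(Df)\le\tfrac32NQ(Df)+\frac{4u}\eta .
$$

Take $u=\log\{2n^2/w_1(D,A)\}$ and a union bound over $(D,A)$. By (8) and convexity, $Q(f^+)\le3Q(Df)+18u/(\eta N)$. Replace $\bar g$ by $g$ on both sides using $(a+b)^2\le2a^2+2b^2$, and multiply by $n$. The leading constant becomes $12$, and the remainder is at most $CJ\log^5n\,\{\ell(D)+|A|\}$. This proves (7). ∎

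**Lemma A.2.** *If $\operatorname{size}(h)\le n$, rounding the parameters of its network to $C\lambda\log n$ bits changes $h$ by at most $n^{-2}$ uniformly.*

*Proof.* Let the size be $s$, and let each parameter move by at most $\delta$ within $[-2,2]$. By induction, a value at depth $l$ has magnitude at most $(2s+2)^l$ and changes by at most $l\delta(2s+2)^l$. Take $l=\lambda+1$. ∎

**Lemma A.3.** *Let Assumption 3.6 hold and let $\Phi(T)\le1$. Suppose there are functions $\tilde g_v$, with $\tilde g_0=0$, such that $\operatorname{size}(\tilde g_u-\tilde g_v)\le\rho(u,v)$ and $\|g_v-\tilde g_v\|\le\Delta$ for all $u,v\in T\cup\{0\}$. Then, for the network dictionary, $T$ is $(\varepsilon,4\Gamma)$-self-sufficient with $\varepsilon^2=C\Phi(T)\log^8n+\Delta^2$.*

*Proof.* We use the greedy tree argument of Imase and Waxman (1991). Order $S\subseteq T$ arbitrarily. Attach each $v\in S$ to its nearest point among $T\setminus S$, the index $0$ and the earlier elements of $S$. Let $r_v$ be the distance to this parent. Then $1\le r_v\le\rho(v,0)\le n$, where the last inequality follows from $\Phi(T)\le1$.

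Consider the points with $r\le r_v<2r$. Their sets $T\cap B(v,r/2)$ are disjoint, lie in $S$, and each have sample size at least $r/(2\Phi(T))$. These points therefore contribute at most $4\Phi(T)n(S)$ to $\sum r_v$. Summing over dyadic $r$ gives
$$
|S|\le\sum_{v\in S}r_v\le C\Phi(T)\,n(S)\log n .
$$

The decoder stores a rounded network for $\tilde g_v-\tilde g_{\mathrm{parent}(v)}$ for each $v\in S$. It adds these along the forest, starting from $f_u$ at a root $u\in T\setminus S$ or from zero at the root $0$. Two ReLU units carry each signed partial sum. By (3) and Lemma A.2, its length is at most $C\lambda\log n\sum r_v$.

If $u$ is the root of $v$, then pointwise
$$
|(Df)_v-g_v|\le|f_u-g_u|+|g_u-\tilde g_u|+|g_v-\tilde g_v|+1/n ,
$$
where the first two terms are absent if $u=0$. By overlap,
$$
d_S(Df,g)\le\Gamma d_{T\setminus S}(f,g)+2\sqrt\Gamma\Delta+1/n .
$$
Since $\Phi(T)\ge1/n$, the claim follows. ∎

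### A.2. Proof of Theorem 3.2

Apply Lemma A.1 to each fold, conditionally on the earlier folds. With probability at least $1-1/n$, inequality (7) holds at every stage. The rest of the argument is deterministic.

Let $T$ be $(\varepsilon,\Lambda)$-self-sufficient. Squared errors never exceed $4$, so we may assume $\varepsilon\le1$. Taking singletons in Definition 3.1 gives $n_v\ge\varepsilon^{-2}\ge1$ for $v\in T$. Put
$$
\delta_j^2=2\lambda n^{1/J}(13\Lambda^2)^j\varepsilon^2,\qquad S_0=T,\qquad S_j=\{v\in S_{j-1}:\|f_v^{(j)}-g_v\|_v>\delta_j\}.
$$

We first show by induction that
$$
d_{T\setminus S_j}(f^{(j)},g)\le\delta_j. \tag{9}
$$
This is trivial for $j=0$, and it holds on $S_{j-1}\setminus S_j$ by definition. For $v\in T\setminus S_{j-1}$, apply (7) with the identity and $A=\{v\}$:
$$
\|f^{(j)}_v-g_v\|_v^2\le12\delta_{j-1}^2+2\lambda/n_v\le13\delta_{j-1}^2\le\delta_j^2 .
$$

Next we show that $S_j$ shrinks. Suppose $S_j\ne\emptyset$. By (9) and self-sufficiency, some decoder satisfies
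$$
\ell(D)+|S_{j-1}|\le\varepsilon^2n(S_{j-1}),\qquad d_{S_{j-1}}(Df^{(j-1)},g)\le\Lambda\delta_{j-1}.
$$
Inequality (7) holds for all $A$ at once, so we may use the random set $A=S_j$. This gives
$$
13\Lambda^2\delta_{j-1}^2\,n(S_j)\le12\Lambda^2\delta_{j-1}^2\,n(S_j)+\lambda\varepsilon^2n(S_{j-1}).
$$
Hence $n(S_j)\le n(S_{j-1})/(2n^{1/J})$.

After $J$ stages, $n(S_J)<1$, so $S_J$ is empty. Now (9) is the asserted bound. The failure event adds at most $4/n\le4\varepsilon^2$ to the expectation. ∎

### A.3. Proof of Corollary 3.4

We may assume $\varepsilon\le1$, and the hypothesis gives $\varepsilon\ge n^{-1/2}$. Fix a countable $d_V$-dense subset of $\mathbb F$, and let $f'$ be its first member within $\varepsilon$ of $f$.

Index decoders by a nonempty $S\subseteq T$, a radius $\delta=2^k\varepsilon\le8$ with $k\ge0$, and an integer $1\le i\le e^{H_\varepsilon(S\mid T\setminus S)}$. The decoder returns the $i$th center of a fixed minimal $\Lambda\delta$-cover, in $d_S$, of $\{g\in\mathcal C:d_{T\setminus S}(f',g)\le\delta\}$. It returns zero if there is no such center. The lengths $H_\varepsilon(S\mid T\setminus S)+C|S|\log n$ are valid.

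Choose $\delta$ between two and four times $\max\{\varepsilon,d_{T\setminus S}(f,g)\}$. The covered set then contains $g$. Thus $T$ is $(C\varepsilon\sqrt{\log n},4\Lambda)$-self-sufficient for every $g\in\mathcal C$, and Theorem 3.2 applies. ∎

### A.4. Proof of Theorem 3.5

Write $R=R_t(H)$ and $q=R/4$. A covariate is an array $x=(x_{v,c})$ indexed by $v\in V$ and cosets $c\in G/G_v$. With probability $q$ its entries are independent uniform signs, and otherwise they are all zero. This finite space can be embedded in $[0,1]^d$. Define
$$
g_v^\theta(x)=x_{v,\theta G_v},\qquad \mathcal C=\{g^\theta:\theta\in G\}.
$$

Distinct functions for the same group are at distance exactly $\sqrt{2q}$. If $\delta<\sqrt{2q}/2$, the condition $d_U(f,g)\le\delta$ determines $g_U$, which has exactly $e^{H(S\mid U)}$ extensions to $S$. For larger $\delta$, one ball of radius $2\delta$ covers $\mathcal C$. This proves the statements about $H_\varepsilon$.

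The chain rule and the fact that conditioning reduces entropy give
$$
H(S\mid U)\ge4|S|\log n\quad\text{for disjoint }S,U. \tag{10}
$$
So when $R<1$, Corollary 3.4 applies with $\varepsilon^2=2R$. The upper bound is trivial when $R=1$.

For the lower bound, let $T^*$ minimize $H(T\mid\emptyset)-2q\,n(T)$ over all $T\subseteq V$. Comparing with subsets gives $H(S\mid T^*\setminus S)\le2q\,n(S)$ for $S\subseteq T^*$. Since $2q<R$, it follows that $t\notin T^*$. Comparing with supersets gives
$$
H(A\mid T^*)\ge2q\,n(A)\quad\text{for }A\subseteq V\setminus T^*. \tag{11}
$$

Draw $\theta$ uniformly from $G_{T^*}$, so that the groups in $T^*$ carry no information. Reveal the noiseless responses. Add an independent test point with label $t$ and a uniformly random sign array as covariate. Let $I$ consist of this point and the observations with nonzero covariate and label outside $T^*$. Let $I_A$ be the part of $I$ with labels in $A$.

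We now use the collision argument of the leftover hash lemma (Impagliazzo et al., 1989). Condition on $I$ and its labels. Compare the joint law of its covariates and responses with the law in which the responses are independent uniform signs. The $\chi^2$ divergence equals
$$
\mathbb E_{\theta,\theta'}\,2^{|I_{A(\theta,\theta')}|}-1,\qquad A(\theta,\theta')=\{v\notin T^*:\theta G_v=\theta'G_v\},
$$
where $\theta'$ is an independent copy of $\theta$. Indeed, the two responses at a point always agree if its label is in $A(\theta,\theta')$, and otherwise agree with probability $1/2$.

For fixed $A$, we have $\mathbb P(A(\theta,\theta')\supseteq A)=e^{-H(A\mid T^*)}$ and $\mathbb E2^{|I_A|}\le2e^{qn(A)}$. By (10) and (11), the expected divergence is at most
$$
2\sum_{A\ne\emptyset}e^{-H(A\mid T^*)/2}\le2\{(1+n^{-2})^L-1\}=o(1).
$$
Every estimator therefore has error at least $1$ at the test point with probability at least $1/2-o(1)$. Its Bayes risk is at least $q/4=R/16$. ∎

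### A.5. Proof of Theorem 3.7

The upper bound follows from Lemma A.3 with $\Delta=0$ and Theorem 3.2. It is trivial if $R_t=1$.

For the lower bound we prove slightly more.

> **Claim.** For every $0<R\le R_t(\rho)$, the minimax risk is at least $R/\omega_n$, even among instances in which all $g_v$ vanish outside a common set of $P_X$-measure at most $R/4$.

We may assume $\rho\le n$, since replacing $\rho$ by $\rho\wedge n$ shrinks the class and leaves $R_t$ unchanged.

The construction removes groups scale by scale. A removed group receives random offsets that the remaining groups have too few observations to learn. Its covariate law is then tilted so that its own observations reveal nothing about offsets at larger scales. Using an irregular design to confound a regression function is an idea familiar from Robins and Ritov (1997).

**Step 1: Removing groups.** Put
$$
M=\big\lceil\sqrt{\log n/\log\log n}\big\rceil,\qquad \kappa=n^{1/M},\qquad r_j=\kappa^j,\qquad q=\frac R{4\kappa}.
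$$
Let $U_0=V$. For $0\le j<M$, define
$$
F_j=\{v\in U_j:\ \rho(v,0)\ge r_j,\ \ n(U_j\cap B(v,r_j))<r_j/q\},\qquad U_{j+1}=U_j\setminus F_j .
$$
We show that $t$ belongs to some $F_j$. Suppose instead that $t\in U_M$. Define
$$
T_M=\{t\},\qquad T_j=U_j\cap\bigcup_{v\in T_{j+1}}B(v,r_j),\qquad T=T_0 .
$$
Then $T_{j+1}\subseteq T_j$. Balls of radius $r_0=1$ are singletons, so $T=T_1\subseteq U_1$. Hence $n_u\ge1/q$ for every $u\in T$, and the ratio in (5) is at most $3q$ when $r<3$.

Now let $u\in T$ and $3\le r\le\rho(u,0)$. Choose $j<M$ with $3r_j\le r<3r_{j+1}$. Some $v\in T_{j+1}$ satisfies $\rho(u,v)<r_0+\dots+r_j\le2r_j$, and so $\rho(v,0)\ge r_j$. Since $v\notin F_j$, the set $U_j\cap B(v,r_j)$ has sample size at least $r_j/q$. This set lies in $T\cap B(u,r)$. Therefore $\Phi(T)\le3\kappa q<R_t$, a contradiction.

**Step 2: Partitions.** Let $b=\lceil10\log_2n\rceil$ and $\Omega=\{i2^{-b}:0\le i<2^b\}$. All functions will depend only on the first coordinate, which takes values in $\Omega\cup\{1\}$. The other coordinates are set to zero.

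At level $j$, split $\Omega$ by its leading binary digits into $m_j$ equal blocks. Here $m_j$ is the least power of two that is at least $\max\{1,r_j/\lambda\}$.

We use the following result of Bartal (1996). For any metric on $L+1$ points and any $r>0$, there is a random partition into parts of diameter less than $r$ that separates each pair $u,v$ with probability at most $C\log(L+1)\,\rho(u,v)/r$.

For each block at level $j$, draw such a partition of $V\cup\{0\}$ independently, with $r=r_j$. For a fixed level and pair $u\ne v$, the expected number of separating blocks is at most $C\log n\,\rho(u,v)/\lambda$. When $m_j=1$, this holds because $\rho(u,v)\ge\lambda$. By Chernoff's inequality and a union bound, we can fix the partitions so that
$$
\#\{\text{level-}j\text{ blocks whose partition separates }u,v\}\le C\log n\,\frac{\rho(u,v)}\lambda \tag{12}
$$
for all $j,u,v$.

Call a level-$j$ part $Q$ *active* if it meets $F_j$. Its diameter is less than $r_j$, so
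$$
0\notin Q,\qquad n(Q\cap U_j)<r_j/q. \tag{13}
$$

**Step 3: Random offsets.** Let $\gamma=\min\{\log2,\tfrac12\log\Gamma\}$, and let $\beta$ be the least power of two with $\gamma\beta\ge10\log n$. Put $a_j=(2\beta)^{M-1-j}$ for $-1\le j<M$. Then
$$
\sum_{j<i<M}\beta a_i\le a_j. \tag{14}
$$
For $j\ge0$, let $\vartheta_j=e^{-\gamma/a_j}$ and
$$
\varphi_j(z)=\frac{1-\vartheta_j}{1+\vartheta_j}\,\vartheta_j^{|z|},\qquad z\in\mathbb Z .
$$
Since $\vartheta_j\ge1/2$, every atom of $\varphi_j$ is at most $1/3$.

The law $\varphi_j$ is that of a difference of two independent geometric variables with masses proportional to $\vartheta_j^z$. The binary digits of a geometric variable are independent, because its mass function factorizes over them. Keep the lowest $\log_2(\beta a_j)$ digits of both variables, and round each digit's success probability to a multiple of $2^{-b}$. Call the law of the resulting difference $\tilde\varphi_j$.

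Each geometric variable reaches $\beta a_j$ with probability $e^{-\gamma\beta}\le n^{-10}$, and at most $\log n$ digits are kept. So $\tilde\varphi_j$ is supported on $[-\beta a_j,\beta a_j]$ and is within $n^{-9}$ of $\varphi_j$ in total variation.

Let $k=\lceil\log n\rceil$, and identify $\Omega$ with the field of $2^b$ elements. Generate each digit at $x$ by evaluating an independent uniformly random polynomial of degree less than $k$ and comparing the result with a fixed threshold. Such a polynomial has independent uniform values at any $k$ distinct points (Wegman and Carter, 1981). We obtain a random function, called a *level-$j$ mask*, whose values at any $k$ distinct points are independent with law $\tilde\varphi_j$.

A mask, set to zero at $1$ and on $\Omega$ outside a given block, is computed by a network of size $O(\log^4n)$. To see this, note the following.

- For $z\in2^{-b}\mathbb Z\cap[0,2)$, the leading digit is $e=(1-2^b(1-z)_+)_+$ and the next remainder is $(2z-2e)_+$. Multiplication by $2^b$ takes $b$ doubling units. All digits of $x$ therefore cost $O(b^2)$.
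- Each digit of the mask takes $O(kb^2)$ Boolean gates by Horner's rule, including the comparison and the restriction to the block.
- AND and NOT are $(y+z-1)_+$ and $(1-y)_+$. Their values stay in $[0,1]$, so the network is bounded by $\beta a_j$ on the whole cube.

After division by $a_{-1}$, the output weights lie in $[-1,1]$. The depth is at most the size, and hence at most $\lambda$.

Assign an independent mask to every triple of a level, a block and an active part of that block's partition. Let $\xi_{j,v}$ be the sum of the level-$j$ masks whose parts contain $v$. Define
$$
g_v=a_{-1}^{-1}\sum_{j=0}^{M-1}\xi_{j,v}.
$$
By (13) and (14), $g_0=0$ and $|g_v|\le1$. Shared masks cancel in a difference, so (12) gives
$$
\operatorname{size}(g_u-g_v)\le CM\log^5n\,\frac{\rho(u,v)}\lambda\le\rho(u,v).
$$

**Step 4: Covariate laws.** Put $p=q/\lambda$. Given the label $v$, propose a uniform point $x\in\Omega$ with probability $p$, and accept it with probability $\chi_v(x)$. The covariate is $x$ if it is accepted, and is $1$ otherwise. For $v\in F_j$, take
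$$
\chi_v(x)=\tfrac12\,\vartheta_j^{\,|\xi_{j,v}(x)+s|-|\xi_{j,v}(x)|},\qquad s=\sum_{i>j}\xi_{i,v}(x).
$$
For $v\in U_M$, take $\chi_v=1/2$.

By (14), $\chi_v\in[e^{-\gamma}/2,e^{\gamma}/2]\subseteq[1/4,1]$. The ratio of any two covariate laws is thus at most $\max\{e^{2\gamma},(1-p)^{-1}\}\le\Gamma$. Since $P_X$ is a mixture of them, Assumption 3.6 holds. Also $P_X(\Omega)\le p\le R/4$ and $g_v(1)=0$. Every realization therefore belongs to the class in the Claim.

The tilt has the following property. If $\xi\sim\varphi_j$ and $s$ is a fixed integer with $|s|\le a_j$, then
$$
\mathbb P(\text{accept},\ \xi+s=z)=\tfrac12\varphi_j(z), \tag{15}
$$
which does not depend on $s$.

**Step 5: The target is unpredictable.** Give the statistician the labels, all proposals including rejected ones, the acceptance decisions and the noiseless responses. The *outcome* of a proposal is either rejection or its response. Draw an independent uniform test point $x^*\in\Omega$.

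The labels, proposals and test point are independent of the masks. With probability $1-o(1)$ they satisfy two conditions:

1. All proposals and the test point are distinct.
2. For each level-$j$ mask with part $Q$, fewer than $k$ proposals in its block have labels in $Q\cap U_j$.

The first follows from $2^b\ge n^{10}$. For the second, each count is binomial with mean at most $(r_j/q)p/m_j\le1$, by (13). It reaches $k$ with probability at most $1/k!$, and there are at most $2Mn^2$ masks. Condition on labels, proposals and a test point satisfying both conditions.

Let $\mathsf P_j$ be the joint law of the outcomes and $g_t(x^*)$ when every evaluation of a mask of level $i<j$ is replaced by a fresh draw from $\tilde\varphi_i$. The true law is $\mathsf P_0$. We show that
$$
\operatorname{TV}(\mathsf P_j,\mathsf P_{j+1})\le2n^{-8}. \tag{16}
$$

In either experiment, consider a proposal with label $v\in F_i$ for some $i<j$. The part containing $v$ is active in every level-$i$ block, so its level-$i$ value is fresh. Its lower-level values are fresh or zero. Condition on its higher-level values, on all masks and on the randomness of the other observations. By (15), its outcome is within $n^{-9}$ in total variation of a law depending only on $v$ and the proposed point.

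Replace all these outcomes by independent draws from those laws. This changes each experiment by at most $n^{-8}$. Afterwards, level-$j$ masks are evaluated only at proposals with labels in $U_j$ and at the test point. Each mask is evaluated at no more than $k$ points, all distinct, so its values have exactly the law of fresh draws. The two modified experiments coincide, which proves (16).

Under $\mathsf P_M$, the integer $a_{-1}g_t(x^*)$ is independent of the outcomes. By Step 1, it contains an independent summand with law $\tilde\varphi_j$ for some $j$. Its largest atom is thus at most $1/3+o(1)$. Summing (16) over $j$, we find that under the true law every estimator satisfies
$$
\mathbb P\Big(|\check g(x^*)-g_t(x^*)|\ge\frac1{2a_{-1}}\Big)\ge\frac23-o(1)\ge\frac12 .
$$
Since $P_t(\{x\})\ge p2^{-b}/4$ on $\Omega$, the Bayes risk is at least
$$
\frac p{32a_{-1}^2}=\frac R{128\,\kappa\lambda(2\beta)^{2M}}\ge\frac R{\omega_n}.
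$$
This proves the Claim and the theorem. ∎

*Proof of Remark 3.9.* Again assume $\rho\le n$, and let $R$ be the quantity in parentheses in the remark. Choose $1\le r\le\rho(t,0)$ with $n(B(t,r))\le r/R$, and $j<M$ with $r_j\le r\le r_{j+1}$. Then $n(B(t,r_j))<r_j/q$.

Repeat Steps 2–5 with $F_j=\{t\}$, all other $F_i$ empty, and $\chi_v\equiv1/2$. Masks now occur only at level $j$, where $U_j=V$, so (15) is not needed. All groups have the same covariate law.

Finally, if $t$ attains the maximum in $\Phi(V)$, then $\Phi(T)\ge\Phi(V)$ for every $T\ni t$. Hence $\max_tR_t=1\wedge\Phi(V)$. ∎

### A.6. Proof of Corollary 4.1

Put $\varepsilon^2=\psi_t$, $W=\lambda\varepsilon^{-\alpha_1}$ and $W_0=\lambda\varepsilon^{-\alpha_0}$. Let $\rho$ be the metric of Section 4.1.

For the upper bound, assume $\psi_t<1$. Let $m$ attain the minimum defining $\psi_t$, and take $T=\{v:n_v\ge m\}$. Approximate $f_0$ and each $f_v$ within $\varepsilon$. The sums satisfy the size constraints of $2\rho$. For that metric,
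$$
\Phi(T)\le2\max\{W/m,\ W_0/N_{\ge m}\}\le2\lambda\varepsilon^2 .
$$
If $2\lambda\varepsilon^2>1$ the bound is trivial. Otherwise apply Lemma A.3 with $\Delta=2\varepsilon$, and then Theorem 3.2.

For the lower bound, every $m\le n_t$ satisfies $m\le\varepsilon^{-2-\alpha_1}$ or $N_{\ge m}\le\varepsilon^{-2-\alpha_0}$. So (6) gives $R_t(\rho)\ge\varepsilon^2$. Apply the Claim of Appendix A.5 with $R=\varepsilon^2$, and set $f_0=g_1$ and $f_v=g_v-g_1$.

These functions have norm at most $\varepsilon$, so zero approximates them at every accuracy $\varepsilon'\ge\varepsilon$. For $\varepsilon'<\varepsilon$, their exact networks meet the size bounds. Thus $f_0\in\mathcal B_{\alpha_0}$ and $f_v\in\mathcal B_{\alpha_1}$. ∎

### A.7. Proof of Corollary 4.2

The model is $\Theta(\rho)$ with $\rho(u,v)=\min\{W\operatorname{dist}(u,v),2W_0\}$ and $\rho(v,0)=W_0$. By connectedness, $B(v,r)$ contains at least $\min\{L,\lceil r/W\rceil\}$ vertices. Therefore $\Phi(V)\le\max\{W/m,W_0/n\}$. Taking $r=W$ and $r=W_0$ in (5) gives the reverse inequality for every $T$. Apply Theorem 3.7. ∎

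### A.8. Proof of Corollary 4.3

We may assume $W_0\le n$, since otherwise the bound is trivial. For each nonempty $S\subseteq V$, we construct a decoder of size $O(|S|(W+W_0/k))$.

If $|S|\ge k^2/4$, store all $2k$ main effects and the interactions in $S$.

Otherwise, call a row or column *heavy* if more than half of its cells are in $S$, and *light* if not. There are at most $4|S|/k$ heavy rows and columns, and there exist a light row $a_0$ and a light column $b_0$. For $(a,b)\in S$, let $a^*=a$ if row $a$ is light and $a^*=a_0$ otherwise. Define $b^*$ in the same way.

At least $k^2/4$ pairs $(a',b')$ have both $(a^*,b')$ and $(a',b^*)$ outside $S$. One of these pairs is itself outside $S$. For that pair, $g_{ab}$ equals
$$
g_{a^*b'}+g_{a'b^*}-g_{a'b'}+(f_a-f_{a^*})+(f'_b-f'_{b^*})
$$
plus four signed interactions. Store each nonzero difference of main effects once, and four interactions for each cell of $S$. Read the first three terms from the current estimates. This has the required size.

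After rounding by Lemma A.2, the decoder's error is at most $3\Gamma d_{V\setminus S}(f,g)+1/n$. By (3), $V$ is $(\varepsilon,4\Gamma)$-self-sufficient with
$$
\varepsilon^2=C\log^7n\,\Big(\frac Wm+\frac{W_0}{km}\Big).
$$
Theorem 3.2 completes the proof. ∎
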